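# Nearly Tight Sample Complexity for Agnostic Learning of Quantum Channels with Pure State Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung and Lin showed that a finite class $C$ of quantum channels with pure state output can be PAC learned, in expected trace distance, from $O(\log|C|/\epsilon^2)$ samples in any dimension. They left open whether such classes can also be learned sample efficiently in the agnostic model. We show that they cannot, and we determine the worst-case sample complexity of proper learning up to logarithmic factors when the target also has pure state output.

The obstruction is the input dimension $d_1$. At small constant error, the class consisting of the identity and one phase gate needs $\Omega(d_1)$ samples, even for a unitary target and a known input distribution. For every fixed approximation factor below 3 and all small $\epsilon$, some class of two unitaries needs $\Omega(d_1/(\epsilon^2\log d_1))$ samples.

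In the other direction, we give a learner with approximation factor 1 and failure probability $\delta$ that uses
$$O\left(\frac{d_1\log(1/\epsilon)+\log|C|+\log(1/\delta)}{\epsilon^2}\right)$$
samples, whatever the output dimension. It measures one sample at a time. At constant $\delta$, it is optimal among such learners up to the factor $\log(1/\epsilon)$. At small constant $\epsilon$ and constant $\delta$, it is optimal among all proper learners, so the sample complexity there is $\Theta(d_1+\log|C|)$.

## 1 Introduction

In the PAC model [Val84], a finite class $C$ of Boolean functions can be learned from a number of samples logarithmic in $|C|$. This Occam's razor bound survives when the target is not in the class. In the agnostic model [KSS94], $O(\log|C|/\epsilon^2)$ samples suffice to find a concept whose error is within $\epsilon$ of the best.

Chung and Lin [CL21] extended the PAC model to quantum channels from dimension $d_1$ to dimension $d_2$. A sample consists of the classical description of an input $x\sim D$ and one copy of the output $c^*(x)$ of the target. Error is measured by
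$$\Delta(c,c^*)=\mathbb E_{x\sim D}\,\Delta_{tr}(c(x),c^*(x)).$$
For $c^*\in C$ they proved an Occam's razor bound with no dependence on either dimension. For the agnostic model they proved an $\Omega(\sqrt{d_2})$ lower bound. That example uses highly mixed outputs, and they asked whether agnostic learning becomes efficient when the outputs are pure.

We answer this question. Let $\mathrm{opt}=\min_{c\in C}\Delta(c,c^*)$. An *$(\alpha,\epsilon,\delta)$-agnostic learner* outputs, with probability at least $1-\delta$, a concept $h\in C$ with
$$\Delta(h,c^*)\le\alpha\cdot\mathrm{opt}+\epsilon.$$
The agnostic model of [CL21] has $\alpha=1$. Throughout, both the concepts and the target have pure state output. A learner is *sequential* if it measures the samples one at a time, possibly adaptively, and keeps only classical information. Section 3 has the formal definitions.

Our first example is a class of two circuits, one empty and one containing only the gate $S=\mathrm{diag}(1,i)$.

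**Theorem 1.** *Fix $1\le\alpha<\sqrt2$. For all sufficiently large even $d_1$ and sufficiently small $\epsilon$, every $(\alpha,\epsilon,1/3)$-agnostic learner for the class $\{I,\ S\otimes I\}$ on $\mathbb C^{d_1}$ needs $\Omega(d_1/\epsilon)$ samples. Every sequential one needs $\Omega(d_1/\epsilon^2)$ samples. Each bound holds even for diagonal unitary targets and a fixed input distribution known to the learner.*

Thus polynomial size circuits on $k$ qubits can be PAC learned from $\mathrm{poly}(k)$ samples [CL21], while two of them already need $\Omega(2^k)$ samples in the agnostic model. The next theorem shows that a larger approximation factor does not remove the difficulty until it reaches 3.

**Theorem 2.** *Fix $1\le\alpha<3$. For all sufficiently large even $d_1$ and sufficiently small $\epsilon$, there is a class of two unitaries on $\mathbb C^{d_1}$ for which every $(\alpha,\epsilon,1/3)$-agnostic learner needs*
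$$\Omega\left(\frac{d_1}{\epsilon^2\log d_1}\right)$$
*samples, even for unitary targets.*

In both theorems, the implied constants and the thresholds on $d_1$ and $\epsilon$ depend only on $\alpha$. Our third theorem shows that no example can be much harder.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2]$, and suppose that the concepts and the target have pure state output. There is a sequential algorithm that uses*
$$O\left(\frac{d_1\log(1/\epsilon)+\log|C|+\log(1/\delta)}{\epsilon^2}\right)$$
*samples and, with probability at least $1-\delta$, estimates $\Delta(c,c^*)$ within $\epsilon/2$ for all $c\in C$. In particular, it is a $(1,\epsilon,\delta)$-agnostic learner.*

This bound cannot come from learning the target itself, because that cost grows with $d_2$ even when $d_1=1$. As in [CL21], we count samples and make no claim about running time.

### 1.1 Summary of Sample Complexities

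Table 1 combines the three theorems with two standard facts, proved in Appendix A. These are that $O(\log|C|/\epsilon^2)$ samples suffice for $\alpha=3$, and that $\Omega(\log|C|/\epsilon^2)$ samples can be necessary even when $\mathrm{opt}=0$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $\alpha<\sqrt2$, constant $\epsilon$ | $d_1+\log N$ | $d_1+\log N$ |
| $\alpha<\sqrt2$, sequential | $(d_1+\log N)/\epsilon^2$ | $(d_1\log(1/\epsilon)+\log N)/\epsilon^2$ |
| $\alpha<3$ | $(d_1/\log d_1+\log N)/\epsilon^2$ | $(d_1\log(1/\epsilon)+\log N)/\epsilon^2$ |
| $\alpha\ge3$ | $(\log N)/\epsilon^2$ | $(\log N)/\epsilon^2$ |

*Table 1. Sample complexity up to constants, for fixed $\alpha\ge1$, small $\epsilon$, large $d_1$ and $\delta=1/3$. The worst case is over all output dimensions and all classes of at most $N\ge2$ concepts. Odd $d_1$ is handled by adding an unused dimension.*

### 1.2 Related Works

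The closest work after [CL21] is by Fanizza, Quek and Rosati [FQR24]. For expected trace distance they obtain factor 3, with sample complexity polylogarithmic in $|C|$ and $d_2$. They obtain factor 1 for the loss $1-\mathrm{tr}(\rho\Pi)$, where $\Pi$ is a projector. For pure states this covers the *squared* trace distance, so our lower bounds are specific to the loss used in [CL21]. Theorem 2 shows that their factor 3 cannot be lowered at polylogarithmic cost, even for unitaries.

Caro [Car21] studies agnostic learning when every output is one of two known states. Bădescu and O'Donnell [BO21] study selection among states from identical copies. Wadhwa, Lewis, Kashefi and Doosti [WLKD25] study agnostic learning with query access to the channel. We know of no earlier bound on the dimension dependence in the question of [CL21].

For classical distributions, factor 3 is achieved by Yatracos [Yat85] and is optimal for proper learners by Bousquet, Kane and Moran [BKM19]. Their hard instances, viewed as quantum states, are highly mixed.

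Our proofs use several known ideas:

- Theorem 1 uses the absence of cycles in sparse random graphs, as in streaming lower bounds [KKS15], and the information percolation method [PW20, AB20].
- Theorem 2 follows the Poissonization and moment matching approach to nonsmooth functionals and tolerant testing [LNS99, CaL11, VV11, CJKL22], where the rate $n/(\epsilon^2\log n)$ also appears.
- Theorem 3 uses classical shadows [HKP20], a cosine estimator for linear sketches [KNW10], defensive forecasting [VTS05], and exponential weights with a variance bonus [ACFS02].

### 1.3 Technical Overview

**Hiding signs on a graph.** Each input is a superposition of the two endpoints of an edge in a complete bipartite graph. The target puts a random sign on each vertex, and may or may not apply $S$. There are only $d_1$ signs, but they give independent signs to the sampled edges until a cycle appears. Before then, the samples carry no information about $S$.

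**Reaching factor three.** The two concepts rotate a qubit by about $\pm\theta$. The target agrees with one of them on most inputs and rotates far in the opposite direction on a few, so that its distances to the concepts are about $\theta$ and $3\theta$. We correlate the probability of an input with its rotation, which makes the learner's state an entire function of the rotation parameter. The prior is given by the residues of an explicit meromorphic function. One contour integral then shows that the prior is indistinguishable from its mirror image.

**The algorithm.** Let $s$ be the trace distance between a concept and the target on one input. One copy gives an unbiased estimate of $s^2$, but not of $s$. For any guess $g>0$, however,
$$\frac12\left(g+\frac{s^2}{g}\right)=s+\frac{(s-g)^2}{2g}.\tag{1}$$
It therefore suffices to produce good guesses. We compress the target to a random $2\times d_1$ matrix, which can bet profitably against any bad guess. We run exponential weights over pairs of a concept and a sketch, and choose each guess so that the bets cancel.

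The division by $g$ in (1) amplifies noise. We therefore need estimates of $s^2$ with variance about $s^2$, for many concepts and from one copy. We measure relative to a concept drawn from the current weights, which gives this variance on average. Concepts that are measured badly receive extra weight, and this turns the average guarantee into a guarantee for every concept.

### 1.4 Mixed targets?

Our lower bounds also apply when the concepts have pure output and the target is arbitrary. Theorem 3 does use the purity of the target, and we do not know whether a bound linear in $d_1$ and independent of $d_2$ holds without it. We also leave open the logarithmic gaps in Table 1.

## 2 Preliminary

We write $\Delta_{tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For a unit vector $|\phi\rangle$ we write $\phi=|\phi\rangle\langle\phi|$. Pure states satisfy $\Delta_{tr}(\phi,\psi)^2=1-\mathrm{tr}(\phi\psi)$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. A standard complex Gaussian $\gamma$ has $\mathbb E|\gamma|^2=1$.

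### 2.1 Concentration and Change of Measure

Suppose that $\mathbb E[e^{Z_t}\mid\text{past}]\le e^{a_t}$, where $a_t$ is determined by the past. By Markov's inequality,
$$\Pr\Big[\sum_{t\le T}Z_t>\sum_{t\le T}a_t+\Lambda\Big]\le e^{-\Lambda}.\tag{2}$$
We also use Pinsker's inequality $\Delta_{tr}(Q,P)^2\le\frac12\mathrm{KL}(Q\|P)$ and, for bounded $F$, the Donsker–Varadhan inequality
$$\mathbb E_QF\le\ln\mathbb E_Pe^F+\mathrm{KL}(Q\|P).\tag{3}$$

### 2.2 Uniform Measurement

The uniform measurement on $\mathbb C^d$ is the POVM $d\,|v\rangle\langle v|\,dv$, where $dv$ is the uniform distribution on unit vectors. The following estimate is standard.

**Lemma 4 (uniform measurement).** *Let $O$ be Hermitian and traceless, of rank at most two. Let $v$ be the outcome of the uniform measurement on $\rho$, and let $Y=(d+1)\langle v|O|v\rangle$. Then $\mathbb EY=\mathrm{tr}(O\rho)$, and $\mathbb E|Y|^k\le k!\,(3\|O\|)^k$ for $k\ge2$, where $\|O\|$ is the operator norm.*

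*Proof.* The mean follows from $\mathbb E|v\rangle\langle v|=(I+\rho)/(d+1)$. For a unit vector $e$, Hölder's inequality gives
$$\mathbb E|\langle e|v\rangle|^{2k}\le d\int|\langle e|v\rangle|^{2k+2}dv=\frac{(k+1)!}{(d+1)\cdots(d+k)}.$$
Apply this to the two eigenvectors of $O$, using $|a-b|^k\le a^k+b^k$ for $a,b\ge0$. We get $\mathbb E|Y|^k\le2(k+1)!\,\|O\|^k\le k!\,(3\|O\|)^k$. ∎

## 3 Problem Definitions

Let $X$ be a set of unit vectors in $\mathbb C^{d_1}$. A channel $c$ has *pure state output* on $X$ if $c(x):=c(|x\rangle\langle x|)$ is pure for every $x\in X$. Unitaries and isometries have this property for every $X$. If $X$ is an orthonormal basis, every map from $X$ to pure states is realized by such a channel.

A concept class $C$ is a known finite set of channels with pure state output on $X$. The target $c^*$ is any such channel. The learner receives $T$ independent samples $(x_t,c^*(x_t))$, where $x_t$ is drawn from a distribution $D$ on $X$ and is described classically.

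An *$(\alpha,\epsilon,\delta)$-agnostic learner* outputs $h\in C$ with $\Delta(h,c^*)\le\alpha\cdot\mathrm{opt}+\epsilon$ with probability at least $1-\delta$, for every $c^*$ and $D$. A general learner may measure all outputs jointly. A *sequential* learner measures them in order and keeps only the outcomes. Its measurement on one output may depend on all the inputs and on the earlier outcomes.

## 4 Lower Bound for a Single Phase Gate

Let $d_1=2n$, with basis $|0,a\rangle,|1,b\rangle$ for $a,b\in[n]$. The concepts are $U_0=I$ and $U_1=S\otimes I$. Put $\xi=(\sqrt2-\alpha)/4$, and assume $n\ge10/\xi$ and $\epsilon\le\xi/4$.

The distribution $D$ has parameters $q\in(0,1]$ and $\gamma\in(0,1/2]$. With probability $q$, it picks a uniform *edge* $(a,b)\in[n]^2$ and outputs
$$x_{ab}=\sqrt{1-\gamma}\,|0,a\rangle+\sqrt\gamma\,|1,b\rangle.$$
Otherwise it outputs $|0,1\rangle$, a state fixed by every diagonal unitary.

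Let $Z$ be diagonal, with independent uniform signs $z_a$ on $|0,a\rangle$ and $z'_b$ on $|1,b\rangle$. In *case $j\in\{0,1\}$* the target is $V=U_jZ$. Up to a global phase,
$$Vx_{ab}=\sqrt{1-\gamma}\,|0,a\rangle+i^j\sigma_{ab}\sqrt\gamma\,|1,b\rangle,\qquad\sigma_{ab}=z_az'_b.$$
If $\sigma_{ab}$ is replaced by a fresh uniform sign, the average output is
$$\rho_{ab}=(1-\gamma)|0,a\rangle\langle0,a|+\gamma|1,b\rangle\langle1,b|,$$
which does not depend on $j$.

**Lemma 5 (learning reveals the case).** *Suppose that $\kappa:=q\sqrt{\gamma(1-\gamma)}\ge\epsilon/\xi$. Then the outputs of an $(\alpha,\epsilon,1/3)$-agnostic learner in the two cases have total variation distance at least $0.3$.*

*Proof.* Two states of the above form with relative phases $\omega,\omega'$ have trace distance $\sqrt{\gamma(1-\gamma)}\,|\omega-\omega'|$. With $\bar\sigma=n^{-2}\sum_{a,b}\sigma_{ab}$, this gives
$$\Delta(U_j,V)=\kappa(1-\bar\sigma),\qquad\Delta(U_{1-j},V)=\sqrt2\,\kappa.$$
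Since $\mathbb E\bar\sigma^2=n^{-2}$, we have $|\bar\sigma|\le\xi$ with probability at least $0.99$. In that event,
$$\alpha\cdot\mathrm{opt}+\epsilon\le\kappa(\alpha+\alpha\xi+\xi)<\sqrt2\,\kappa.$$
So in case $j$ the learner outputs $U_j$ with probability at least $0.65$. ∎

### 4.1 General Learners

*Proof of the first bound of Theorem 1.* Take $\gamma=1/2$ and $q=2\epsilon/\xi$, so that Lemma 5 applies. Suppose that $T\le n/(4q)$.

The sampled edges form a bipartite multigraph, in which we count a repeated edge as a cycle of length two. A cycle of length $2k$ is specified by $2k$ vertices and $2k$ distinct sample indices. The probability of any cycle is therefore at most
$$\sum_{k\ge1}n^{2k}T^{2k}(q/n^2)^{2k}\le\sum_{k\ge1}16^{-k}=\frac1{15}.$$

On a forest, the edge signs are independent and uniform. Given such inputs, the average state of the edge outputs is the product of the states $\rho_{ab}$ in both cases. The two cases are thus within trace distance $1/15$, contradicting Lemma 5. Hence $T>\xi n/(8\epsilon)$. ∎

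### 4.2 Sequential Learners

Now take $q=1$ and $\gamma=2\epsilon^2/\xi^2\le1/8$. Lemma 5 applies because $\kappa^2\ge\gamma/2$. Put $\eta=8\gamma\le1$.

**Lemma 6 (one weak observation).** *Let $P_+,P_-$ be the outcome distributions of a measurement on two pure states with inner product $1-2\gamma$. Let $P_m=\frac{1+m}2P_++\frac{1-m}2P_-$.*

1. *$\mathrm{KL}(P_m\|P_0)\le\eta m^2/2$.*
2. *If $A\to\sigma\to Y$ is a Markov chain with $Y\sim P_\sigma$, then $I(A;Y)\le\eta\,I(A;\sigma)$.*

*Proof.* Measurement does not decrease fidelity, so
$$J:=\int\frac{(P_+-P_-)^2}{P_++P_-}\le2\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le8\gamma=\eta.$$
The first claim follows from $\mathrm{KL}(P_m\|P_0)\le\chi^2(P_m\|P_0)=m^2J/2$.

For the second, let $m_0=\mathbb E\sigma$. We may assume $|m_0|<1$. Since $P_m\ge\frac{1-m^2}4(P_++P_-)$,
$$\frac{d^2}{dm^2}\mathrm{KL}(P_m\|P_{m_0})=\int\frac{(P_+-P_-)^2}{4P_m}\le\frac\eta{1-m^2}.$$
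The relative entropy between signs of means $m$ and $m_0$ has second derivative $1/(1-m^2)$. Both functions vanish to first order at $m_0$, so the first is at most $\eta$ times the second. Average this inequality over $m=\mathbb E[\sigma\mid A]$. ∎

*Proof of the second bound of Theorem 1.* Suppose that $\beta:=T\eta/n\le1/8$. Condition on all the inputs and on the learner's private randomness. Let $\sigma_t$ be the sign of the $t$-th edge and $Y_t$ the $t$-th outcome.

We first run the percolation argument of [PW20] for adaptive measurements. Let $k<t$, and let $R$ be any set of indices. Given $(Y_{<k},\sigma_R)$, the $k$-th measurement is fixed, and $\sigma_t\to\sigma_k\to Y_k$ is a Markov chain. Lemma 6 and the chain rule give
$$I(\sigma_t;Y_{\le k},\sigma_R)\le(1-\eta)\,I(\sigma_t;Y_{<k},\sigma_R)+\eta\,I(\sigma_t;Y_{<k},\sigma_{R\cup\{k\}}).$$
Iterating from $k=t-1$ down to $1$, we get $I(\sigma_t;Y_{<t})\le\mathbb E_R\,I(\sigma_t;\sigma_R)$, where $R$ contains each earlier index independently with probability $\eta$.

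The quantity $I(\sigma_t;\sigma_R)$ is $\ln2$ if the edges in $R$ connect the endpoints of edge $t$, and is zero otherwise. Over the random inputs and $R$, the probability of a connecting path is at most
$$\sum_{k\ge0}n^{2k}(T\eta/n^2)^{2k+1}=\frac\beta{n(1-\beta^2)}.$$
Let $m_t=\mathbb E[\sigma_t\mid Y_{<t}]$. Pinsker's inequality gives $\mathbb Em_t^2\le2I(\sigma_t;Y_{<t})$.

Compare case $j$ with the reference experiment in which each output is replaced by the corresponding state $\rho_{ab}$. Given the past, the $t$-th outcome has distribution $P_{m_t}$ in case $j$ and $P_0$ in the reference experiment. By the chain rule and Lemma 6, the relative entropy between the full transcripts is at most
$$\sum_t\frac\eta2\,\mathbb Em_t^2\le\frac{\beta^2\ln2}{1-\beta^2}<\frac1{90}.$$
Each case is therefore within total variation distance $0.075$ of the same reference experiment. This contradicts Lemma 5, so $T>\xi^2n/(128\epsilon^2)$. ∎

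## 5 Lower Bound for Every Factor Below Three

We first construct a random variable that is about three times closer to $1$ than to $-1$, yet looks symmetric to entire functions of moderate growth.

**Lemma 7 (residue prior).** *For every $\xi>0$ there are $\omega>0$ and a real random variable $u$ with $\mathbb Eu^2<\infty$ such that:*

1. *$\mathbb E|u-1|<1+\xi$ and $\mathbb E|u+1|>3-\xi$.*
2. *If $y\ge1/\omega$ and $f$ is entire with $|f|\le H$ on the strip $|\mathrm{Im}\,z|\le y$, then $|\mathbb Ef(u)-\mathbb Ef(-u)|\le He^{-\omega y}$.*

*Proof.* Let $M\ge2$, put $\omega=M^{-2}$, and define
$$h(z)=\frac{2(M^2-1)\cos\omega}{(z^2-1)(M^2-z^2)\cos(\omega z)}.$$
The poles are simple. They lie at $\pm1$, $\pm M$ and $\pm r_k$, where $r_k=(k+\frac12)\pi M^2$ for $k\ge0$. The residues are real, and since $h$ is even, the residues at $r$ and $-r$ are opposite. Direct calculation gives
$$\mathrm{Res}_1h=1,\qquad\mathrm{Res}_{-M}h=\frac{\cos\omega}{M\cos(1/M)},\qquad|\mathrm{Res}_{\pm r_k}h|=O\big(M^{-4}(k+1)^{-4}\big).$$

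Let $u$ range over the poles with positive residue, with probability proportional to the residue. The normalizing constant $A$ satisfies $1\le A\le1+O(1/M)$. The poles $\pm r_k$ contribute $O(M^{-2})$ to $\mathbb E|u\pm1|$ and a finite amount to $\mathbb Eu^2$. As $M\to\infty$, the pole $-M$ contributes $1+o(1)$ to both $\mathbb E|u-1|$ and $\mathbb E|u+1|$. The pole $1$ contributes $0$ and $2+o(1)$ respectively. This proves the first claim for large $M$.

For the second claim, the residues of $fh$ sum to $A\,(\mathbb Ef(u)-\mathbb Ef(-u))$. Integrate $fh$ around the rectangle with sides $\mathrm{Im}\,z=\pm y$ and $\mathrm{Re}\,z=\pm k\pi/\omega$. On the vertical sides $|\cos\omega z|\ge1$, so their contribution vanishes as $k\to\infty$. On each horizontal line,
$$|\cos\omega z|\ge\sinh\omega y\ge\tfrac14e^{\omega y},\qquad|M^2-z^2|\ge y^2,\qquad\int\frac{|dz|}{|z^2-1|}\le\frac\pi y,$$
where the last bound is by Cauchy–Schwarz. The sum of the residues therefore has modulus at most $8M^2y^{-3}He^{-\omega y}\le He^{-\omega y}$. ∎

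For real $t$, let $|\psi_t\rangle=(|0\rangle+t|1\rangle)/\sqrt{1+t^2}$. Let $\Omega_\lambda(t)$ be the state consisting of a $\mathrm{Poisson}(\lambda(1+t^2))$ number of copies of $\psi_t$, together with that number.

**Lemma 8 (mirror images are close).** *Let $u,\omega$ be as in Lemma 7. Let $\theta>0$, $L\ge1$ and $\lambda=\omega^2/(8\theta^2L)$. Then*
$$\|\mathbb E\,\Omega_\lambda(\theta u)-\mathbb E\,\Omega_\lambda(-\theta u)\|_1\le e^{-L}.$$

*Proof.* Put $v_t=(1,t)^{\mathsf T}$. The Poisson rate cancels the normalization of $\psi_t$, so
$$\Omega_\lambda(t)=e^{-\lambda(1+t^2)}\bigoplus_{k\ge0}\frac{\lambda^k}{k!}\,(v_tv_t^{\mathsf T})^{\otimes k}.$$
This series converges in trace norm, locally uniformly for complex $t$, and
$$\|\Omega_\lambda(t)\|_1=e^{\lambda(|t|^2-\mathrm{Re}(t^2))}=e^{2\lambda(\mathrm{Im}\,t)^2}.$$
For any operator $E$ with $\|E\|\le1$, the function $f(z)=\mathrm{tr}(E\,\Omega_\lambda(\theta z))$ is therefore entire. With $y=2L/\omega$, it is bounded by $e^{2\lambda\theta^2y^2}=e^L$ on the strip $|\mathrm{Im}\,z|\le y$. Lemma 7 gives $|\mathbb Ef(u)-\mathbb Ef(-u)|\le e^{-L}$. Take the supremum over $E$. ∎

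*Proof of Theorem 2.* Let $d_1=2n$, $\xi=(3-\alpha)/10$ and $\theta=\epsilon/\xi$. Take $u,\omega$ from Lemma 7. Let $R(t)$ be the real rotation taking $|0\rangle$ to $|\psi_t\rangle$. The concepts are $U_\pm=I\otimes R(\pm\theta)$ on $\mathbb C^n\otimes\mathbb C^2$.

Draw independent copies $u_1,\dots,u_n$ of $u$. In *case $\pm$*, set $t_a=\pm\theta u_a$. The target and the input distribution are
$$V=\sum_a|a\rangle\langle a|\otimes R(t_a),\qquad D(|a\rangle|0\rangle)=\frac{1+t_a^2}{\sum_b(1+t_b^2)}.$$

We first show that a learner must identify the case. By symmetry, consider case $+$. Since $\Delta_{tr}(\psi_t,\psi_{t'})=|t-t'|/\sqrt{(1+t^2)(1+t'^2)}$,
$$\Delta(U_\pm,V)=\frac\theta{\sqrt{1+\theta^2}}\cdot\frac{\sum_a\sqrt{1+\theta^2u_a^2}\;|u_a\mp1|}{\sum_a(1+\theta^2u_a^2)}.$$
Let $K=1+\mathbb E(|u|+1)^2$. By the law of large numbers, once $n$ is large in terms of $\alpha$, the following hold with probability at least $0.99$:
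$$\frac1n\sum_a|u_a-1|\le1+\xi,\qquad\frac1n\sum_a|u_a+1|\ge3-\xi,\qquad\frac1n\sum_a(|u_a|+1)^2\le K.$$
On this event, using $1\le\sqrt{1+\theta^2u_a^2}\le1+\theta|u_a|$,
$$\Delta(U_+,V)\le\theta(1+\xi+\theta K),\qquad\Delta(U_-,V)\ge\frac{\theta(3-\xi)}{\sqrt{1+\theta^2}\,(1+\theta^2K)}.$$
For $\epsilon$ small in terms of $\alpha$, we have $\theta\le1$, the first distance is at most $\theta(1+2\xi)$, and the second is at least $\theta(3-2\xi)$. Then
$$\alpha\cdot\mathrm{opt}+\epsilon\le\theta(\alpha+7\xi)<\theta(3-2\xi),$$
so $U_+$ is the only correct answer.

Now take $L=\ln(10n)$ and $\lambda$ as in Lemma 8, and suppose that a learner uses $T\le\lambda n/2$ samples. Given the state $\bigotimes_a\Omega_\lambda(t_a)$, attach the label $a$ and the register $|a\rangle$ to each copy of $\psi_{t_a}$, and shuffle the copies. Conditioned on their number, these are independent samples for $(V,D)$. Their number is Poisson with mean at least $\lambda n$. For large $n$, Chebyshev's inequality shows that it is at least $T$ with probability at least $0.99$.

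Running the learner thus identifies a uniformly random case with probability at least $2/3-0.02$. However, by Lemma 8 and independence, the two average states $(\mathbb E\,\Omega_\lambda(\pm\theta u))^{\otimes n}$ have trace distance at most $\frac n2e^{-L}=\frac1{20}$. No measurement identifies the case with probability above $0.525$. This contradiction gives
$$T>\frac{\lambda n}2=\frac{\omega^2\xi^2\,n}{16\,\epsilon^2\ln(10n)}.\qquad∎$$

**Remark.** The proof is unchanged if every channel discards its first register. The same bound therefore holds for two *constant* concepts with one output qubit, where $X=\{|a\rangle|0\rangle\}$.

## 6 Agnostic Learning with Pure State Output

We prove Theorem 3 using two tools: a measurement that estimates all squared distances at once, and a sketch of the target. Throughout this section,
$$\tau=\epsilon/70,\qquad\eta=10^{-5}\tau.$$

### 6.1 Estimating All Squared Distances

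**Lemma 9 (anchored measurement).** *Let $\{\phi_c\}_{c\in C}$ be known pure states and $\pi$ a distribution on $C$. For an unknown pure state $\psi$, put*
$$p_c=\Delta_{tr}(\phi_c,\psi)^2,\qquad r_c=\mathbb E_{j\sim\pi}\,\Delta_{tr}(\phi_c,\phi_j)^2.$$
*There is a measurement on one copy of $\psi$ that outputs numbers $\{y_c\}$ with $\mathbb Ey_c=p_c$ and*
$$\mathbb E\,e^{\lambda(y_c-p_c)}\le e^{72\lambda^2(p_c+r_c)}\qquad\text{for }|\lambda|\le1/12.\tag{4}$$
*Moreover,*
$$\sum_c\pi_cr_c\le2\sum_c\pi_cp_c.\tag{5}$$

*Proof.* Draw $j\sim\pi$ and toss a fair coin.

- On heads, measure $\{\phi_j,I-\phi_j\}$. Set every $y_c$ to $0$ on the first outcome and to $2$ on the second.
- On tails, apply the uniform measurement, and set $y_c=2(d_2+1)\langle v|(\phi_j-\phi_c)|v\rangle$.

Given $j$, the mean of $y_c$ is $p_j+(p_c-p_j)=p_c$. The triangle inequality gives $\mathbb E_jp_j\le2(p_c+r_c)$. Also $\|\phi_j-\phi_c\|=\Delta_{tr}(\phi_j,\phi_c)\le1$. So for $k\ge2$, Lemma 4 gives
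$$\mathbb E|y_c|^k\le2^k(p_c+r_c)+\tfrac12k!\,6^kr_c\le k!\,6^k(p_c+r_c).$$
Summing the exponential series gives $\mathbb Ee^{\lambda y_c}\le1+\lambda p_c+72\lambda^2(p_c+r_c)$, which implies (4).

For (5), let $\sigma=\sum_c\pi_c\phi_c$. Then
$$\sum_c\pi_cr_c=1-\mathrm{tr}\,\sigma^2\le1-(\mathrm{tr}\,\sigma\psi)^2\le2(1-\mathrm{tr}\,\sigma\psi)=2\sum_c\pi_cp_c.\qquad∎$$

Note that the learner knows $r_c$.

### 6.2 Sketching the Target

A *sketch* is a pair $\Gamma=(\Pi,B)$ with $\Pi\in\mathbb C^{2\times d_2}$ and $B\in\mathbb C^{2\times d_1}$. Under the *prior* $P$, all entries are independent centered complex Gaussians, of variance $1$ in $\Pi$ and $1+\tau^2$ in $B$.

Given an input $x$, a pure state $\phi$ and a guess $g\in[\tau,1]$, let $\nu\in\mathbb C^2$ be a unit vector orthogonal to $\Pi|\phi\rangle$, chosen as a measurable function of $\Pi|\phi\rangle$. The *bet* of the sketch is
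$$b(\Gamma;x,\phi,g)=\frac17\left(1-2e^{\tau^2/g^2}\cos\frac{2\,\mathrm{Re}(\nu^\dagger Bx)}g\right).$$
It lies in $[-1,1]$ and is continuous in $g$.

**Lemma 10 (a sketch that bets well).** *For every channel $c^*$ with pure state output on $X$, there is a distribution $Q$ on sketches with*
$$\mathrm{KL}(Q\|P)\le2d_1\ln(1+\tau^{-2})$$
*and the following property. For all $x\in X$, all pure $\phi$ and all $g\in[\tau,1]$, writing $s=\Delta_{tr}(\phi,c^*(x))$,*
$$\mathbb E_{\Gamma\sim Q}\,b(\Gamma;x,\phi,g)=\frac17\cdot\frac{s^2-g^2}{s^2+g^2}.$$

*Proof.* Let $\{K_k\}$ be Kraus operators of $c^*$. Let the numbers $\gamma_k$ and the entries of $\Pi$ and of $\Xi\in\mathbb C^{2\times d_1}$ be independent standard complex Gaussians. Put $K=\sum_k\gamma_kK_k$, and let $Q$ be the distribution of
$$(\Pi,\ \Pi K+\tau\Xi).$$

The matrix $\Pi$ has the same distribution under $Q$ and $P$. Given $\Pi$ and $K$, the matrix $B$ is Gaussian with mean $\Pi K$ and entry variance $\tau^2$. Trace preservation gives $\mathbb E\|\Pi K\|_F^2=2\sum_k\|K_k\|_F^2=2d_1$. By convexity and the formula for Gaussian relative entropy,
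$$\mathrm{KL}(Q\|P)\le2d_1\ln\frac{1+\tau^2}{\tau^2}+\frac{2d_1\tau^2+\mathbb E\|\Pi K\|_F^2}{1+\tau^2}-2d_1=2d_1\ln(1+\tau^{-2}).$$

Now fix $x$ and let $\psi=c^*(x)$. Since $\psi$ is pure, $K_kx=a_k|\psi\rangle$ with $\sum_k|a_k|^2=1$. Hence $Kx=\gamma|\psi\rangle$, where $\gamma$ is a standard complex Gaussian.

Write $|\psi\rangle=a|\phi\rangle+w$, with $w\perp|\phi\rangle$ and $\|w\|=s$. Then
$$\nu^\dagger Bx=\gamma\,\nu^\dagger\Pi w+\tau\,\nu^\dagger\Xi x.$$
The vector $\Pi w$ is independent of $\Pi|\phi\rangle$, and hence of $\nu$. So given $\gamma$ and $\nu$, the right side is a centered complex Gaussian of variance $s^2|\gamma|^2+\tau^2$. Since $|\gamma|^2$ is exponential with mean one,
$$\mathbb E\cos\frac{2\,\mathrm{Re}(\nu^\dagger Bx)}g=\mathbb E\,e^{-(s^2|\gamma|^2+\tau^2)/g^2}=e^{-\tau^2/g^2}\frac{g^2}{s^2+g^2}.$$
Substituting into the definition of $b$ finishes the proof. ∎

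### 6.3 The Algorithm

Let
$$\Lambda=\ln\frac{8|C|}\delta,\qquad T=\left\lceil\frac{2d_1\ln(1+\tau^{-2})+3\Lambda}{\eta\tau}\right\rceil.$$

> **Algorithm 1: agnostic learner for pure state output**
>
> Keep a measure $W$ on pairs $(c,\Gamma)$, initially the product of the uniform distribution on $C$ and the prior $P$. Let $w$ denote its normalization. For each of $T$ samples $(x,c^*(x))$:
>
> 1. For each $c$, let $\bar b_c(g)$ be the average of $b(\Gamma;x,c(x),g)$ under $w$ conditioned on $c$. Let $g_c$ be the smallest zero of $\bar b_c$ in $[\tau,1]$. If $\bar b_c$ is positive throughout, set $g_c=1$. If it is negative throughout, set $g_c=\tau$. Put $\ell_c=\eta/g_c$.
> 2. Apply Lemma 9 with $\phi_c=c(x)$ and $\pi_c\propto w(c)\,\ell_c^2$, obtaining $y_c$ and $r_c$.
> 3. Multiply $W$ by the density $e^{G}$, where
> $$G(c,\Gamma)=\ell_c\,b(\Gamma;x,c(x),g_c)\,(y_c-g_c^2)+\ell_c^2\,(300\,r_c-1500\,y_c).$$
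>
> Let $\hat\Delta_c$ be the average of $\frac12(g_c+y_c/g_c)$ over the $T$ rounds. Output these estimates and a concept that minimizes them.

In the next two lemmas, $\mathbb E$ is over the measurement in one round, given the past and the current input. We write $s_c=\sqrt{p_c}=\Delta_{tr}(c(x),c^*(x))$, and we drop the subscript $c$ when it is fixed.

Always $\ell\le10^{-5}$. For any fixed bet $b\in[-1,1]$, the gain $G$ is affine in $y$, with slope of modulus at most $\ell+1500\ell^2\le2\ell$. Lemma 9 therefore gives
$$\mathbb EG=\ell b(p-g^2)+\ell^2(300r-1500p),\qquad\mathbb E\,e^{\pm(G-\mathbb EG)}\le e^{288\ell^2(p+r)}.\tag{6}$$

**Lemma 11 (the total weight grows slowly).** *In each round, the total mass of $W$ is multiplied by a factor of expectation at most $1+2\eta\tau$.*

*Proof.* Fix $(c,\Gamma)$. By (6), $\mathbb Ee^G\le e^u$, where
$$u=\ell b(p-g^2)+\ell^2(588r-1212p).$$
Since $p,r,g\le1$, we have $|u|\le\ell(2p+r+g^2)\le4\ell$, and so $u^2\le4\ell^2(2p+r+g^2)$. Using $e^u\le1+u+u^2$ and $\ell g=\eta$,
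$$\mathbb Ee^G\le1+\ell b(p-g^2)+\ell^2(592r-1204p)+4\eta^2.$$

Average this over $w$. The third term has nonpositive average, by (5) and the choice of $\pi$. For each $c$, the second term averages to $\ell\,\bar b(g)(p-g^2)$. This is zero if $g$ is a zero of $\bar b$. It is nonpositive if $g=1$ and $\bar b>0$. It is at most $\ell\tau^2=\eta\tau$ if $g=\tau$ and $\bar b<0$. The average is therefore at most $1+\eta\tau+4\eta^2\le1+2\eta\tau$. ∎

Fix the distribution $Q$ of Lemma 10, which is used only in the analysis. In each round, define
$$G^*_c=\mathbb E_{\Gamma\sim Q}\,G(c,\Gamma),\qquad\mathrm{err}_c=(s_c-g_c)^2/g_c.$$

**Lemma 12 (bias and variance are both rewarded).** *For every $c$ and every round,*
$$\ln\mathbb E\,e^{-G^*}\le\eta\tau-\frac\eta{10}\,\mathrm{err}-12\,\ell^2(p+r).$$

*Proof.* By Lemma 10, $G^*$ is the gain of the fixed bet $b^*=(s^2-g^2)/(7(s^2+g^2))$, so (6) applies to it. We have
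$$\ell b^*(p-g^2)=\frac\eta7\cdot\frac{(s-g)^2}g\cdot\frac{(s+g)^2}{s^2+g^2}\ge\frac\eta7\,\mathrm{err}.$$
By (6),
$$-\ln\mathbb Ee^{-G^*}\ge\frac\eta7\,\mathrm{err}+12\ell^2(p+r)-1800\,\ell^2p.$$
From $p\le2g^2+2(s-g)^2$ we get
$$1800\,\ell^2p\le3600\,\eta^2+3600\,\ell\eta\,\mathrm{err}\le\eta\tau+0.036\,\eta\,\mathrm{err}.$$
Finally, $1/7-0.036>1/10$. ∎

*Proof of Theorem 3.* Algorithm 1 is sequential, and $T$ has the stated order. All sums below are over the $T$ rounds. Let $|W|$ be the final mass of $W$.

Each of the following one-sided bounds fails with probability at most $e^{-\Lambda}$. By Lemma 11 and (2),
$$\ln|W|\le2\eta\tau T+\Lambda.\tag{7}$$
For each $c$, by Lemma 12 and (2),
$$\sum\Big(\frac\eta{10}\,\mathrm{err}+12\ell^2(p+r)\Big)\le\sum G^*+\eta\tau T+\Lambda.\tag{8}$$
For each $c$ and each sign, by (4) and (2),
$$\pm\sum\ell\,(y-p)\le72\sum\ell^2(p+r)+\Lambda.\tag{9}$$
For each $c$ and each sign, by Hoeffding's inequality and $\tau^2T\ge\Lambda$,
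$$\pm\Big(\frac1T\sum s-\Delta(c,c^*)\Big)\le\tau.\tag{10}$$
There are $5|C|+1$ bounds, so all of them hold with probability at least $1-\delta$. Assume that they do, and fix $c$.

Apply (3) to the realized function $\sum G$, comparing the initial measure with the product of the point mass at $c$ and $Q$. This gives
$$\sum G^*\le\ln|W|+\ln|C|+2d_1\ln(1+\tau^{-2}).$$
Combining this with (7), (8) and the choice of $T$,
$$\sum\Big(\frac\eta{10}\,\mathrm{err}+12\ell^2(p+r)\Big)\le3\eta\tau T+3\Lambda+2d_1\ln(1+\tau^{-2})\le4\eta\tau T.$$
Hence $\sum\mathrm{err}\le40\tau T$ and $\sum\ell^2(p+r)\le\eta\tau T/3$. Dividing (9) by $\eta$ now gives $|\sum(y-p)/g|\le25\tau T$.

By identity (1),
$$\hat\Delta_c=\frac1T\sum\Big(s+\frac{\mathrm{err}}2+\frac{y-p}{2g}\Big).$$
Together with (10), this gives
$$|\hat\Delta_c-\Delta(c,c^*)|\le\tau+20\tau+12.5\tau<\epsilon/2.$$
This holds for every $c$, so a minimizer of $\hat\Delta_c$ has distance at most $\mathrm{opt}+\epsilon$ from the target. ∎

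## A The Dimension-Free Entries of Table 1

Both arguments are standard and are included for completeness.

**Factor three.** We combine Lemma 4 with the method of [Yat85]. For $c,c'\in C$, let
$$O_{cc'}(x)=\frac{c(x)-c'(x)}{2\Delta_{tr}(c(x),c'(x))},$$
with $O_{cc'}(x)=0$ if the outputs agree. This operator is traceless, with rank at most two and norm at most $1/2$. Put $z_{cc'}=\mathbb E_x\,\mathrm{tr}[O_{cc'}(x)(c(x)-c^*(x))]$. Then
$$z_{cc'}\le\Delta(c,c^*),\qquad z_{cc'}+z_{c'c}=\Delta(c,c').$$

By Lemma 4 and Bernstein's inequality, uniform measurements on $O(\log(|C|/\delta)/\epsilon^2)$ samples give estimates $\hat z_{cc'}$ that are all accurate to $\epsilon/2$, with probability at least $1-\delta$. Output the concept $h$ that minimizes $\max_{c'}\hat z_{hc'}$. If $o$ is an optimal concept, then $z_{ho}\le\mathrm{opt}+\epsilon$ and $z_{oh}\le\mathrm{opt}$. Hence
$$\Delta(h,c^*)\le\Delta(h,o)+\mathrm{opt}\le3\,\mathrm{opt}+\epsilon.$$

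**Dependence on the class size.** Choose unit vectors $v_1,\dots,v_N$ with pairwise inner products of modulus at most $1/2$, in a space of dimension $m=O(\log N)$ orthogonal to $|0\rangle$. Let $\theta=3\epsilon\le1$, and consider the constant channels with outputs $\sqrt{1-\theta^2}\,|0\rangle+\theta|v_i\rangle$. Their pairwise distances are at least $\theta/\sqrt2>2\epsilon$. So for any $\alpha$, a learner must identify a target that lies in this class.

Put $k=\lfloor100T\theta^2\rfloor$. Consider the symmetric tensors with at most $k$ factors outside $|0\rangle$. They span a subspace of dimension at most $\binom{m+k}k$. By Markov's inequality, $T$ copies of each output are within trace distance $0.1$ of a state in this subspace. A uniformly random target is therefore identified with probability at most $0.1+\binom{m+k}k/N$. Success probability $2/3$ forces $k=\Omega(\log N)$, and so $T=\Omega((\log N)/\epsilon^2)$.
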